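# Linear Speedup in Strongly Convex Personalized Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When users have strongly convex losses with distant minimizers, collaboration appears useless, since each user must locate its own minimizer from its own data. We show that in high dimension collaboration does help, and we determine by how much. We consider $N+1$ users whose losses have similar Hessians and form a narrow valley along $r$ unknown directions. Up to logarithmic factors, the minimax number of stochastic gradients per user is $n_\star(1+r/(N+1))$, where $n_\star$ is the statistical cost of locating one minimizer. The speedup over the best possible single-user algorithm is therefore $\min\{N+1,r\}$, however far apart the minimizers are. All users can obtain this speedup simultaneously. The algorithm combines bias correction with a *negative* weight decay. The lower bound holds for all randomized algorithms under isotropic Gaussian noise.

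## 1 Introduction

In personalized collaborative learning, users exchange information but each is judged on its own loss. The hope is a *linear speedup*: with $N$ collaborators, a user should need $N+1$ times fewer samples than it would alone. The obstacle is that the collaborators' gradients point toward their own minimizers.

Chayti et al. (2021) formulated this problem in terms of stochastic optimization and asked when a user can benefit. They proposed to estimate the difference between the gradients and subtract it. Their thesis was that, after this *bias correction*, only the Hessians need to be similar. They proved a result of this kind for non-convex stationarity. Their guarantee for the excess loss requires an external oracle for the bias.

For strongly convex losses there is a simple objection to the thesis. If two losses differ by an unknown linear term, their Hessians agree, yet one says nothing about the minimizer of the other. Accordingly, Even et al. (2022) show that on perfectly conditioned losses only collaborators with nearby minimizers help.

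The objection overlooks one cost. A stochastic gradient method must also learn the *shape* of its loss, and this knowledge can be shared. We show that learning the shape can cost polynomially more than locating the minimizer, and that collaboration divides this cost by the number of users.

We consider losses whose near-optimal points lie close to an unknown affine subspace of dimension $r$. Let $\mu$ be the strong convexity constant, $\lambda$ the effective curvature across this valley, $\sigma^2$ the noise level per coordinate and $\varepsilon$ the target excess loss. Put
$$
n_\star:=\frac{\sigma^2}{\varepsilon}\Big(\frac r\mu+\frac d\lambda\Big). \tag{1}
$$
In high dimension, and for valleys at least $r$ times longer than they are wide, we prove that the minimax number of gradients per user is
$$
\tilde\Theta\Big(n_\star+\frac{r\,n_\star}{N+1}\Big).
$$
Corollary 5.2 gives the precise conditions.

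**Contributions.**

- We prove that each flat direction costs as many samples as locating the minimizer across the valley. We also show that sharing this cost requires Hessian similarity (Theorem 4.1).
- We give a bias correction algorithm that matches the lower bound. It needs no bias oracle and no bound on the gradient dissimilarity. Its tolerance for Hessian dissimilarity does not shrink with the horizon (Theorem 5.1).
- We show that the same budget suffices to serve all $N+1$ users at once. This extension was left open by Chayti et al. (2021).

## 2 Related Work

**Personalization.** Grimberg et al. (2021) analyze weighted averaging for mean estimation. Even et al. (2022) give matching bounds for convex problems in terms of the number of users whose objectives are close at the target accuracy. Philippenko et al. (2025) and Kiselman & Levy (2026) adapt the collaboration weights during training. For linear stochastic approximation, Zhang & Azizan (2025) and Labbi et al. (2026) interpolate between a linear speedup and the single-user rate. These gains depend on closeness of the users' gradients, objectives or solutions, which we do not assume. Shared-representation models (Tripuraneni et al., 2021) place all minimizers in one low-dimensional subspace. Our minimizers are arbitrary points of $\mathbb R^d$.

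**Bias correction.** Chayti & Karimireddy (2024) develop the non-convex theory under Hessian similarity. We freeze the correction during each stage, as in DANE (Shamir et al., 2014), and halve the error from stage to stage, as in Hazan & Kale (2014).

**Instance-dependent rates.** Averaged SGD is asymptotically efficient on a fixed regular problem (Polyak & Juditsky, 1992; Duchi & Ruan, 2021). The finite-sample methods of Frostig et al. (2015) and Jiang & Pananjady (2026) assume regularity of the Hessian and evaluate each sample at several points. We assume no such regularity and, like Chayti et al. (2021), evaluate each sample once.

**Proof techniques.** Our hard instance combines the chain of Nemirovski (1994) with a wall, an idea from Bubeck et al. (2019). Its analysis uses a truncated likelihood ratio in the spirit of Simchowitz et al. (2018). Our algorithm amplifies weak directions as a power method does. It counts progress by a determinant, as in volumetric analyses of rescaling methods (Dunagan & Vempala, 2008). One step compares with a past iterate, following Shamir & Zhang (2013).

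## 3 Setup and Assumptions

### 3.1 Personalized Collaborative Stochastic Optimization

Users $0,\dots,N$ have losses $f_k:\mathbb R^d\to\mathbb R$, with minimizers $x_k^\star$ and minimum values $f_k^\star$. In each round, the algorithm chooses one point $x$ per user, based on all past replies. User $k$ replies with $\nabla f_k(x)+\xi_k$.

A nonempty set $S$ of users are *targets*. Starting from a point $x_{\rm init}$, the algorithm must output points $\hat x_k$ such that
$$
\mathbb E f_k(\hat x_k)-f_k^\star\le\varepsilon\qquad\text{for all }k\in S. \tag{2}
$$
The problem of Chayti et al. (2021) is $S=\{0\}$. When $S=\{0,\dots,N\}$, every user wants its own model.

### 3.2 Assumptions

**Notation.** We fix $0<\mu\le\lambda\le L$, $1\le r\le d$, $\sigma>0$ and $F\ge\varepsilon$, and write $\kappa=L/\mu$. The orthogonal projection onto a subspace $U$ is $P_U$.

*A1 (Smoothness and strong convexity).* Each $f_k$ is $L$-smooth and $\mu$-strongly convex. For $k\in S$ we have $f_k(x_{\rm init})-f_k^\star\le F$.

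*A2 (Hessian similarity).* For all $j,k$, the map $\nabla f_j-\nabla f_k$ is $\delta$-Lipschitz.

*A3 (Sub-Gaussian noise).* Given the past, the $\xi_k$ are independent, and $\mathbb E e^{\langle u,\xi_k\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$.

*A4 (Valley).* There is a subspace $V$ of dimension $r$ such that, for all $k\in S$,
$$
f_k(x)-f_k^\star\le\varepsilon\quad\Longrightarrow\quad \operatorname{dist}(x-x_k^\star,V)^2\le 2\varepsilon/\lambda .
$$

The algorithm knows the scalar parameters but does not know $V$. We write $T^\star$ for the smallest number of rounds in which some randomized algorithm guarantees (2) on every instance satisfying A1–A4.

**Hessian dissimilarity $\delta$.** A2 does not restrict the distance between minimizers. For example, $\delta=0$ for generalized linear models with a common canonical link, feature distribution and regularizer, whatever the users' labels are.

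**Valley parameters $r$ and $\lambda$.** A4 concerns a single sublevel set, and it follows from A1 when $\lambda=\mu$. For quadratics with a common Hessian $H$, it holds with $\lambda$ equal to the $(r+1)$-st smallest eigenvalue. If $r\le d/2$ eigenvalues equal $\mu$ and the others equal $\lambda$, then $n_\star$ has the order of the Cramér–Rao sample size $\sigma^2\operatorname{tr}(H^{-1})/\varepsilon$.

## 4 The Cost of Learning the Shape

We first describe what no algorithm can avoid.

**Theorem 4.1 (Lower bounds).** *There are absolute constants $c,C_0>0$ for which the following holds. Let $F\ge8\varepsilon$ and $\delta\ge0$. All three bounds hold even if the noise is known to be $\mathcal N(0,\sigma^2I)$.*

***(i) Locating the minimizer.*** *We have $T^\star\ge n_\star/64$.*

***(ii) Learning the shape.*** *Suppose that $r^2\le\lambda/\mu$, $L\ge320\lambda$, $d\ge C_0r^3\log(2r)$ and $d\sigma^2\ge C_0\lambda\varepsilon$. Then*
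$$
T^\star\ge c\,\frac{r}{N+1}\cdot\frac{d\sigma^2}{\lambda\varepsilon}.
$$

***(iii) Dissimilar Hessians.*** *If in addition $\delta\ge320\lambda$, then $T^\star\ge c\,r\,d\sigma^2/(\lambda\varepsilon)$ for every $N$.*

**Two different costs.** Part (i) is the usual statistical bound, and collaborators cannot reduce it. In part (ii), the loss reveals its flat directions one at a time. Separating a direction from $d$ noisy coordinates takes order $d\sigma^2/(\lambda\varepsilon)$ samples, and until then the next direction is hidden.

**Training alone.** For $N=0$ and $d/\lambda\ge r/\mu$, part (ii) exceeds the statistical bound by a factor of order $r$. This applies to every method, including those with averaging, momentum or adaptive preconditioning. The required dimension does not grow as $\varepsilon\to0$.

## 5 Bias Correction with Negative Weight Decay

Bias correction turns the pooled gradients into gradients of a function close to $f_k$. The standard bound for SGD on this function is of order $d\sigma^2/(\mu\varepsilon(N+1))$. This has the factor $\lambda/\mu$ where Theorem 4.1(ii) has $r$. To remove the gap, we learn a subspace $U$ of flat directions and take long steps only within $U$.

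### 5.1 Certifying a Point or Finding a Direction

The algorithm works in stages. In the stage with level $E\ge\varepsilon$, each target $k$ has an anchor $z_k$ with excess loss at most $E$. It also has an estimate $c_k$ of the bias at $z_k$. The length and width of the valley at this level are
$$
R=\sqrt{2E/\mu},\qquad \rho=\min\big\{R,\;E\sqrt{2/(\lambda\varepsilon)}\big\}. \tag{3}
$$

> **Algorithm 1:** Probe$(k,U)$
>
> 1. Set $D=240\,(R\,P_U+\rho\,P_{U^\perp})$ and $y_0=0$.
> 2. For $t=0,\dots,J-1$:
>    - Query all users at $z_k+Dy_t$, and let $\bar g_t$ be the average reply.
>    - Set $g_t=D(\bar g_t-c_k)/E$ and $y_{t+1}=(1+\beta)y_t-\eta g_t$.
>    - If $\|y_{t+1}\|>1$, return the **direction** $y_{t+1}$.
> 3. Return the **point** $z_k+D\sum_{t<J}\omega_ty_t$, where $\omega_t\propto(1+\beta)^{-t}$ and $\sum_t\omega_t=1$.

The factor $1+\beta$ pushes the iterate outward, and both outcomes are useful.

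If the iterate stays in the unit ball, a weighted sum of its gradients must cancel to exponential accuracy. By convexity, this certifies the returned point even against competitors far outside the ball.

If the iterate leaves, it does so near a point of small loss, because elsewhere the gradients overcome the push. Its displacement then contains a flat direction missing from $U$.

### 5.2 Sharing the Directions

> **Algorithm 2:** Bias correction with a shared subspace
>
> Set $z_k=x_{\rm init}$ for $k\in S$. For $i=\lceil\log_2(F/\varepsilon)\rceil,\dots,0$:
>
> 1. Set $E=2^i\varepsilon$ and $U=\{0\}$.
> 2. For $n$ rounds, query each target $k$ at its own anchor $z_k$.
> 3. For each $k\in S$ in turn:
>    - Query all users at $z_k$ for $\lceil n/(N+1)\rceil$ rounds. Let $c_k$ be the mean of these replies minus the mean of user $k$'s replies in step 2.
>    - While Probe$(k,U)$ returns a direction $y$, replace $U$ by $U+\operatorname{span}(y)$. Stop the algorithm if $\dim U>r\ell$.
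>    - Replace $z_k$ by the point that Probe returns.
>
> On termination, output $z_k$ if $\|z_k-x_{\rm init}\|\le2\sqrt{2F/\mu}$, and $x_{\rm init}$ otherwise.

**Choice of the parameters.** For a sufficiently large absolute constant $C$, let $\ell=C\log(2+n_\star+\kappa+r+|S|+F/\varepsilon)$. Set
$$
n=\lceil 400^2\,\ell n_\star\rceil,\qquad \Lambda=2\cdot240^2\kappa,\qquad \varsigma^2=2\cdot240^2\frac{\ell n_\star}{N+1},
$$
and, with $\alpha=1/100$,
$$
\eta=\frac{\alpha^2}{24(1+\Lambda+\ell\varsigma^2)},\qquad \beta=\alpha\eta,\qquad J=\lceil2\ell/\beta\rceil . \tag{4}
$$

**Theorem 5.1 (Convergence of bias correction).** *Under A1–A4 with $\delta\le\mu/100$, Algorithm 2 satisfies (2). Its number of rounds is*
$$
T=O\Big(\ell^5\Big[n_\star+\frac{r\,n_\star}{N+1}+(|S|+r)\kappa\Big]\Big).
$$

**Discussion.**

- **Meaning of the terms.** The first term pays for the bias estimates and for one successful probe per target and stage. The second pays for the probes that return directions. The third does not depend on the noise.
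- **Why every user gains.** A direction found for one target serves all the others. The total number of probes is therefore $\tilde O(|S|+r)$, and each probe is shared among $N+1$ users.
- **Computation.** Apart from averaging the replies, a round costs $\tilde O(dr)$ arithmetic operations. No function values or Hessians are used.

**Corollary 5.2 (Optimal linear speedup).** *Suppose that $\delta\le\mu/100$, $r^2\le\lambda/\mu$, $L\ge320\lambda$ and $d\ge C_0\,r(\lambda/\mu)\log(2r)$. Let $\varepsilon\le F/8$ be small enough that $n_\star\ge C_0(|S|+r)\kappa$. Then*
$$
T^\star=\tilde\Theta\Big(n_\star\Big(1+\frac r{N+1}\Big)\Big),
$$
*where $\tilde\Theta$ hides a factor $O(\ell^5)$. Each target thus gains a factor $\tilde\Theta(\min\{N+1,r\})$ over the minimax cost of training alone.*

*Proof.* We may take $C_0\ge2$. The hypotheses give $d/\lambda\ge r/\mu$, so $d\sigma^2/(\lambda\varepsilon)\ge n_\star/2\ge C_0$. They also give $d\ge C_0r^3\log(2r)$. Apply Theorem 4.1(i)–(ii) and Theorem 5.1. ∎

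**Remark.** Taking $\lambda/\mu=r^2$ and $L=320\lambda$ gives a speedup of order $\sqrt\kappa$, which can be as large as $d^{1/3}$, both up to logarithms. This is consistent with the strongly convex lower bound of Even et al. (2022), whose instances have $\kappa=1$.

## 6 Limitations and Extensions

**Range of optimality.** Theorem 5.1 holds for all $r$, $\lambda$ and $d$. When its last term is negligible, it is optimal in the regime of Corollary 5.2, and also whenever $N+1\ge r$ and $F\ge8\varepsilon$. We do not determine the rate in the remaining regimes. Nor do we locate the value of $\delta$, between $\mu/100$ and $320\lambda$, at which the speedup disappears.

**Minimax and asymptotic rates.** The hard instance depends on $\varepsilon$. Our results do not contradict the asymptotic efficiency of averaged SGD on a fixed regular loss.

**Reusing samples.** Theorem 4.1(ii)–(iii) uses fresh noise at every query. It does not cover methods that evaluate one sample at several points.

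**Practice.** We have not optimized constants or logarithms, and we report no experiments.

## 7 Conclusion

Similar Hessians suffice for a linear speedup in strongly convex personalized learning, even when the users' minimizers are unrelated. Each user pays to locate its own minimizer, and the group shares the cost of finding the flat directions. For narrow valleys in high dimension, the speedup is linear until there are as many users as flat directions, and no algorithm does better.

## A Missing Proofs

### A.1 SGD with Negative Weight Decay

Call a random vector $\xi$ *$\Gamma$-sub-Gaussian* if $\mathbb Ee^{\langle u,\xi\rangle}\le e^{u^\top\Gamma u/2}$ for all $u$. Integrating this inequality over $u\sim\mathcal N(0,2bI)$ gives
$$
\mathbb Ee^{b\|\xi\|^2}\le\det(I-2b\Gamma)^{-1/2}\le(1-2b\operatorname{tr}\Gamma)^{-1/2}
$$
whenever $0<2b\operatorname{tr}\Gamma<1$. Take $b=1/(4\operatorname{tr}\Gamma)$. For $\ell\ge1$, Markov's inequality yields
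$$
\mathbb P(\|\xi\|^2>8\ell\operatorname{tr}\Gamma)\le e^{-\ell}. \tag{5}
$$
We also use the martingale Chernoff bound. If the conditional variance proxies of the increments sum to at most $v$, the martingale exceeds $\sqrt{2v\ell}$ with probability at most $e^{-\ell}$.

**Lemma A.1.** *Let $\phi\ge0$ be convex and $\Lambda$-smooth, with $\phi(0)\le2$. Let $g_t=\nabla\phi(y_t)+\xi_t$, where $\xi_t$ is $\Gamma$-sub-Gaussian given the past and $\operatorname{tr}\Gamma\le\varsigma^2$. Let $\ell\ge1$, and fix $y^\star$ with $\|y^\star\|\le e^\ell$ and $y^{\star\top}\Gamma y^\star\le\varsigma^2$.*

*Run $y_{t+1}=(1+\beta)y_t-\eta g_t$ from $y_0=0$ with the parameters (4), for $J$ steps or until it leaves the unit ball. With probability at least $1-3J^2e^{-\ell}$, both statements below hold.*

*(a) If $y_1,\dots,y_J$ stay in the ball, then $\phi(\sum_{t<J}\omega_ty_t)\le2\phi(y^\star)+1/10$.*

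*(b) If an iterate $y$ leaves the ball, there is a point $p$ with $\phi(p)\le21$ and $\|y-p\|\le1/10$.*

*Proof.* Write $\phi_t=\phi(y_t)$. After an exit, freeze the iterate and set $\xi_t=0$.

We have $(1+\beta)^{-J}\le e^{-\ell}\le1/2$. Hence $\Omega:=\sum_{t<J}(1+\beta)^{-t-1}\ge1/(2\beta)$, and $\omega_t=(1+\beta)^{-t-1}/\Omega\le2\beta$.

**Bounding the noise.** Each inner product below has conditional variance proxy at most $4\varsigma^2$. By (5), the Chernoff bound and a union bound, the following hold with the stated probability, for all $t<J$ and $0\le t_0<t_1\le J$:
$$
\|\xi_t\|^2\le8\ell\varsigma^2,\qquad \sum_{t<J}\omega_t\langle\xi_t,y^\star-y_t\rangle\le\sqrt{16\beta\ell\varsigma^2}\le\alpha, \tag{6}
$$
$$
\sum_{t_0<t<t_1}\big\langle\xi_t,\tfrac{19}{20}y_{t_0}-y_t\big\rangle\le\sqrt{8\ell\varsigma^2(t_1-t_0-1)} . \tag{7}
$$

**One step.** Since $\phi\ge0$ is $\Lambda$-smooth, $\|\nabla\phi\|^2\le2\Lambda\phi$. Thus every step taken satisfies
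$$
\|y_{t+1}-y_t\|^2\le3\beta^2+6\eta^2\Lambda\phi_t+24\eta^2\ell\varsigma^2\le\alpha^2\eta(1+\phi_t). \tag{8}
$$
Expanding the square gives, for every $\|p\|\le1$,
$$
\|y_{t+1}-p\|^2-\|y_t-p\|^2\le4\alpha\eta-2\eta\langle g_t,y_t-p\rangle+\alpha^2\eta(1+\phi_t). \tag{9}
$$

**Case (a).** Let $\bar\phi=\sum_t\omega_t\phi_t$. The weights decrease and $y_0=0$, so $\sum_t\omega_t(\|y_t\|^2-\|y_{t+1}\|^2)\le0$. Hence (9) with $p=0$ gives
$$
\sum_t\omega_t\langle g_t,y_t\rangle\le2\alpha+\tfrac{\alpha^2}2(1+\bar\phi).
$$
Unrolling the recursion gives $(1+\beta)^{-J}y_J=-\eta\Omega\sum_t\omega_tg_t$. Since $\eta\Omega\ge1/(2\alpha)$, we obtain
$$
\Big\|\sum_t\omega_tg_t\Big\|\le2\alpha e^{-\ell}.
$$
Combining these bounds with convexity, $\|y^\star\|\le e^\ell$ and (6),
$$
\bar\phi-\phi(y^\star)\le\sum_t\omega_t\big(\langle g_t,y_t\rangle-\langle g_t,y^\star\rangle+\langle\xi_t,y^\star-y_t\rangle\big)\le5\alpha+\tfrac{\alpha^2}2(1+\bar\phi).
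$$
Rearranging and applying Jensen's inequality proves (a).

**Case (b).** Let $t_1$ be the exit time. Let $t_0<t_1$ be the last time with $\phi_{t_0}\le22$, which exists because $\phi_0\le2$. Set $p=\frac{19}{20}y_{t_0}$. By convexity, $\phi(p)\le21$.

For $t_0<t<t_1$, the gap $G_t=\phi_t-\phi(p)$ satisfies $G_t\ge1$ and $1+\phi_t\le23G_t$. By (9) and convexity,
$$
\begin{aligned}
\|y_{t+1}-p\|^2-\|y_t-p\|^2&\le\eta(4\alpha-2G_t+23\alpha^2G_t)+2\eta\langle\xi_t,p-y_t\rangle\\
&\le-\eta+2\eta\langle\xi_t,p-y_t\rangle .
\end{aligned}
$$
Sum over these $m=t_1-t_0-1$ steps. By (7), the total is at most
$$
-\eta m+2\eta\sqrt{8\ell\varsigma^2m}\le8\eta\ell\varsigma^2\le\alpha^2 .
$$
By (8), $\|y_{t_0+1}-p\|\le1/20+\alpha$. Therefore $\|y_{t_1}-p\|^2\le(0.06)^2+\alpha^2\le1/100$. ∎

### A.2 Proof of Theorem 5.1

Fix a stage and a target $k$. Write $u(x)=(f_k(x)-f_k^\star)/E$, and assume inductively that $u(z_k)\le1$.

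**Geometry of a stage.** For every $x$,
$$
\|x-x_k^\star\|\le R\sqrt{u(x)},\qquad \operatorname{dist}(x-x_k^\star,V)\le\rho\max\{1,u(x)\}. \tag{10}
$$
The first inequality is strong convexity, and it implies the second when $\rho=R$.

For the other value of $\rho$, shrink $x$ toward $x_k^\star$ by the factor $\varepsilon/\max\{\varepsilon,Eu(x)\}$. By convexity the resulting point is $\varepsilon$-optimal. A4 then bounds the distance in (10) by $\max\{\varepsilon,Eu(x)\}\sqrt{2/(\lambda\varepsilon)}$, which suffices.

From (1) and (3) we also have
$$
1\le R/\rho\le\sqrt\kappa,\qquad \sigma^2(rR^2+d\rho^2)\le2n_\star E^2. \tag{11}
$$

**The corrected objective.** Let $\bar f=\frac1{N+1}\sum_jf_j$, $h=\bar f-f_k$ and $e=c_k-\nabla h(z_k)$. Given the history before the stage, $e$ is $(2\sigma^2/n)I$-sub-Gaussian. Apply (5) to $P_Ve$ and to $e$. With probability at least $1-2e^{-\ell}$,
$$
(R\|P_Ve\|+\rho\|e\|)^2\le\frac{32\ell\sigma^2(rR^2+d\rho^2)}n\le\Big(\frac E{50}\Big)^2 .
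$$
By (10), this gives $|\langle e,x-x_k^\star\rangle|\le E(1+u(x))/50$ for all $x$.

Let $b(x)=h(x)-h(z_k)-\langle\nabla h(z_k),x-z_k\rangle$. By A2 and (10),
$$
|b(x)|\le\tfrac\delta2\|x-z_k\|^2\le\delta R^2(1+u(x))\le E(1+u(x))/50 .
$$
Define
$$
\psi(x)=u(x)+\frac1{25}+\frac{b(x)-\langle e,x-x_k^\star\rangle}E .
$$
Up to an additive constant, $\psi$ equals $(\bar f-\langle c_k,\cdot\rangle)/E$. It is therefore convex and $(L/E)$-smooth. The two bounds above give
$$
\tfrac{24}{25}u\le\psi\le\tfrac{26}{25}u+\tfrac2{25}. \tag{12}
$$

**Applying Lemma A.1.** Condition on the history before a probe. Set $\phi(y)=\psi(z_k+Dy)$ and $y^\star=D^{-1}(x_k^\star-z_k)$.

By (12), we have $\phi\ge0$, $\phi(0)\le2$ and $\phi(y^\star)\le2/25$. The smoothness constant of $\phi$ is at most $L(240R)^2/E=\Lambda$.

The vector $g_t$ of Algorithm 1 equals $\nabla\phi(y_t)$ plus $\Gamma$-sub-Gaussian noise, where
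$$
\Gamma=\frac{\sigma^2D^2}{(N+1)E^2}.
$$
Since $\dim U\le r\ell$, (11) gives $\operatorname{tr}\Gamma\le\varsigma^2$. It also gives $y^{\star\top}\Gamma y^\star\le\sigma^2R^2/((N+1)E^2)\le\varsigma^2$ and $\|y^\star\|\le\sqrt\kappa\le e^\ell$. Hence the lemma applies.

If the probe returns a point, part (a) and (12) show that this point has
$$
u\le\tfrac{25}{24}\big(\tfrac4{25}+\tfrac1{10}\big)\le\tfrac12 .
$$
This is the induction hypothesis for the next stage.

**Counting the directions.** Suppose the probe returns a direction $y$, and let $p$ be given by part (b). By (12), $u(z_k+Dp)\le22$. Applying (10) to this point and to $z_k$ gives
$$
\|Dp\|\le6R,\qquad\operatorname{dist}(Dp,V)\le24\rho .
$$
Let $Q$ and $Q_+$ be the projections onto $U^\perp$ before and after $y$ is added. We have $\|P_Up\|\le1/40$, so $\|P_Uy\|\le1/8$ and $\|Qy\|\ge0.99$.

Put $v=P_VDp$. Since $QDp=240\rho\,Qp$, we have $\|Qv-240\rho\,Qy\|\le48\rho$. Moreover $Q_+Q=Q_+$ and $Q_+y=0$. It follows that
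$$
\|v\|\le6R,\qquad\|Qv\|\ge180\rho,\qquad\|Q_+v\|\le48\rho . \tag{13}
$$

Let $M$ be the positive definite operator on $V$ with quadratic form $w\mapsto\|Qw\|^2+(\rho/R)^2\|w\|^2$. Define $M_+$ in the same way from $Q_+$. Then $M_+\preceq M$, and (13) gives $v^\top M_+v\le\frac18v^\top Mv$.

Thus all eigenvalues of $M^{-1/2}M_+M^{-1/2}$ are at most $1$, and one is at most $1/8$. Hence $\det M_+\le\frac18\det M$.

The operator $M$ does not depend on which target is being served. Its determinant always lies between $(\rho/R)^{2r}$ and $(1+(\rho/R)^2)^r$. A stage therefore produces at most $r\log_8(1+\kappa)\le r\ell$ directions over all targets, and the algorithm does not stop early.

**Number of rounds.** On every run, a stage uses at most
$$
n+|S|\lceil n/(N+1)\rceil+(|S|+r\ell+1)J
$$
rounds. Here $J=O(\ell\kappa+\ell^3n_\star/(N+1))$ and $|S|\le N+1$. There are $O(\ell)$ stages, which gives the stated bound.

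**Expected loss.** Sum the conditional failure probabilities up to the first failure. The total is $O(\ell(|S|+r\ell)J^2e^{-\ell})$. The factor in front of $e^{-\ell}$ is bounded by a fixed polynomial in $\ell,n_\star,\kappa,r$ and $|S|$. For a large enough absolute constant $C$, the total is therefore at most $\varepsilon/(18\kappa F)$.

If no failure occurs, each final anchor has excess loss at most $\varepsilon/2$ and passes the output test. In all cases, the output is within $3\sqrt{2F/\mu}$ of $x_k^\star$, so its excess loss is at most $9\kappa F$. This proves (2). ∎

### A.3 Proof of Theorem 4.1(i)

Take $x_{\rm init}=0$, and let $(m,a)$ be either $(r,\mu)$ or $(d,\lambda)$. Let $H$ be diagonal, with its first $m$ entries equal to $a$ and the others equal to $\lambda$.

Give one target the loss $\frac12(x-x^\star)^\top H(x-x^\star)$, and give every other user the loss $\frac12x^\top Hx$. The first $m$ coordinates of $x^\star$ are independent uniform signs times $\sqrt{8\varepsilon/(ma)}$, and the rest are zero. Then A1–A4 hold with $\delta=0$ and initial gap at most $4\varepsilon$.

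Only that target's replies depend on the signs. They amount to $T$ independent observations of $Hx^\star+\mathcal N(0,\sigma^2I)$. Put $s=8Ta\varepsilon/(m\sigma^2)$. The posterior mean of a sign $\zeta$ is distributed as $\tanh(s\zeta+\sqrt sZ)$, with $Z$ standard normal. Its second moment is at most $s^2+s$.

If $T\le m\sigma^2/(32a\varepsilon)$, then $s\le1/4$, and the Bayes excess loss is at least $4\varepsilon(1-5/16)>\varepsilon$. The better of the two choices of $(m,a)$ gives $T^\star\ge n_\star/64$. ∎

### A.4 Proof of Theorem 4.1(ii) and (iii)

We build the instance in normalized units and rescale it at the end.

**Construction.** Let $v_1,\dots,v_r$ be orthonormal, with span $V$. Write $x_{[i]}=\langle v_i,x\rangle$ and $x_\perp=P_{V^\perp}x$. Set
$$
\gamma=r^{-1/2},\qquad\bar\theta=\gamma/40,\qquad\tau=\bar\theta/r .
$$
Let $a_0(x)=1$, and let $a_i(x)=3-i/r-\gamma x_{[i]}$ for $1\le i\le r$. Define a chain and a wall by
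$$
A(x)=\max_{p}\Big\{\sum_{i=0}^rp_ia_i(x)+\frac{1-\|p\|^2}{8r}\Big\},\qquad W(x)=\max_{z\in\mathcal Z}\Big\{\langle z,x\rangle-\frac{\|z\|^2}2\Big\}.
$$
Here $p$ ranges over probability vectors, and $\mathcal Z=\{z:\|z\|\le1,\ |z_{[i]}|\le\tau\text{ for all }i\}$. The hard function is
$$
f(x)=\max_{0\le m\le1}\big\{(1-m^2)A(x)+mW(x)\big\}+\frac{\|x\|^2}{64r^2}.
$$

**Lemma A.2.** *The function $f$ is $10$-smooth and $\frac1{32r^2}$-strongly convex. It satisfies $1\le f^\star\le5/4$ and $f(0)\le3$. If $f(x)\le f^\star+1/4$, then $\operatorname{dist}(x-x^\star,V)\le4$.*

*Proof.* The chain is convex, and
$$
1\le\max_ia_i\le A\le\max_ia_i+\tfrac1{8r}.
$$
Its maximizer $p$ is a $4r$-Lipschitz function of $(a_i)_i$. Hence $\nabla A=-\gamma\sum_{i\ge1}p_iv_i$ has norm at most $\gamma$ and is $4$-Lipschitz.

The wall is convex, and $W\ge\max\{0,\|x_\perp\|-1/2\}$. Its gradient is the projection onto $\mathcal Z$, so it has norm at most $1$ and is $1$-Lipschitz.

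The maximum over $m$ is a maximum of convex functions, which gives strong convexity of $f$. This maximum lies between $\max\{A,W\}$ and $A+W$. It is attained only at $m=W/\max\{W,2A\}$, so
$$
\nabla f=(1-m^2)\nabla A+m\nabla W+\frac x{32r^2}. \tag{14}
$$
Where $W<2A$ we have $\nabla m=(\nabla W-2m\nabla A)/(2A)$, and elsewhere $m=1$. So $m$ is $\frac32$-Lipschitz. The Lipschitz constant of (14) is then at most $4+1+3\cdot\frac32+\frac1{32}\le10$.

We have $f\ge A\ge1$ and $f(0)=A(0)\le3$. At $\bar x=\frac2\gamma\sum_iv_i$ we have $A\le9/8$ and $W\le2r\tau/\gamma=1/20$, and the quadratic term equals $1/16$. Thus $f^\star\le5/4$.

Finally, $f(x)\le3/2$ implies $\|x_\perp\|\le2$. Apply this to both $x$ and $x^\star$. ∎

**Removing one direction.** Let $f^{(j)}$ be the same construction with $v_j$ replaced by $0$. Let $\Pi_j$ be the projection onto the orthogonal complement of $\{v_i:i\ne j\}$. Define the overlap of $x$ with $v_j$ by
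$$
\theta_j(x)=\frac{|x_{[j]}|}{s_j},\qquad s_j=\max\{1,\|\Pi_jx\|\}.
$$
Note that $\theta_j\le1$. Put $s=\max\{1,\|x_\perp\|\}$. Since $s_j\le s+|x_{[j]}|$,
$$
\theta_j(x)\le\bar\theta\quad\Longrightarrow\quad\gamma|x_{[j]}|\le2\gamma\bar\theta s=\frac s{20r}. \tag{15}
$$

**Lemma A.3.** *For every $x$ the following hold.*

*(a) $\|\nabla f(x)-\nabla f^{(j)}(x)\|\le2\gamma+6\theta_j(x)\le8$.*

*(b) If $j\ge2$, $\theta_j(x)\le\tau$ and $\theta_{j-1}(x)\le\bar\theta$, then $\nabla f(x)=\nabla f^{(j)}(x)$.*

*(c) If $\theta_r(x)\le\bar\theta$, then $f(x)-f^\star\ge1/2$.*

*Proof.* Primes denote the quantities associated with $f^{(j)}$. Let $z=\nabla W(x)$ and $z'=\nabla W'(x)$.

(a) Introduce a Lagrange multiplier for the constraint $\|z'\|\le1$. This gives $\chi\ge1$ such that $z'$ maximizes
$$
\mathcal L(w)=\langle w,x\rangle-\tfrac\chi2\|w\|^2+\tfrac{\chi-1}2
$$
subject to $|w_{[i]}|\le\tau$ for $i\ne j$, and $\mathcal L(z')=W'$. It follows that $\Pi_jz'=\Pi_jx/\chi$. Since $\|z'\|\le1$, we get $\chi\ge s_j$ and
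$$
|z'_{[j]}|=|x_{[j]}|/\chi\le\theta_j. \tag{16}
$$
Deleting the $v_j$-component of $z'$ gives a point of $\mathcal Z$. Therefore
$$
0\le W'-W\le x_{[j]}^2/\chi\le\theta_js_j .
$$
Also $\mathcal L(z)\ge W$, so strong concavity gives $\frac\chi2\|z-z'\|^2\le x_{[j]}^2/\chi$. Hence $\|z-z'\|\le\sqrt2\,\theta_j$.

Let $K=\max\{W,2A\}$ and $K'=\max\{W',2A'\}$. Since $|A-A'|\le\gamma|x_{[j]}|\le\theta_js_j$, we have $|K-K'|\le2\theta_js_j$. Moreover $K'\ge\max\{\|\Pi_jx\|-\frac12,2\}\ge\frac45s_j$. Thus
$$
|m-m'|\le\frac{|W-W'|+m|K-K'|}{K'}\le4\theta_j .
$$
By (14), the two gradients differ by at most $2\gamma+\sqrt2\,\theta_j+4\theta_j$.

(b) By (16) we have $z'\in\mathcal Z$, so $z=z'$ and $W=W'$.

If $p_j=p'_j=0$, then $p$ and $p'$ maximize the same strictly concave function on the face $\{p_j=0\}$. So $A=A'$ and $\nabla A=\nabla A'$, and the claim follows from (14).

Otherwise, put $a^+=3-j/r+\gamma|x_{[j]}|$, which bounds both $a_j$ and $a'_j$. The optimality conditions for whichever of $p,p'$ has a positive $j$-th entry give
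$$
a^+>a_i-\tfrac1{4r}\qquad\text{for all }i\ne j .
$$
Taking $i=j-1$ gives $\gamma(|x_{[j]}|+|x_{[j-1]}|)>\frac3{4r}$. By (15), this forces $s>7.5$. It follows that
$$
A,A'\le a^++\tfrac3{8r}\le3+\tfrac s{20},\qquad W\ge s-\tfrac12\ge6+\tfrac s{10}.
$$
Hence $m=m'=1$, and the gradients again agree by (14).

(c) If $s\ge5/2$, then $f\ge W\ge2$. Otherwise (15) gives $f\ge a_r\ge15/8$. In both cases the claim follows from $f^\star\le5/4$. ∎

**Information about one direction.** Draw $(v_1,\dots,v_r)$ uniformly among orthonormal frames. Consider any randomized algorithm that queries $x_1,x_2,\dots$ one at a time and receives $\nabla f(x_t)+\sigma_0Z_t$, where the $Z_t$ are independent standard Gaussian vectors. Define
$$
\Delta_{j,i}=\frac{\nabla f(x_i)-\nabla f^{(j)}(x_i)}{\sigma_0},\qquad I_j(t)=\sum_{i\le t}\|\Delta_{j,i}\|^2 .
$$

**Lemma A.4.** *Let $d\ge2r$, $\theta>0$ and $q=d\theta^2/8$. For all $j$ and $t$,*
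$$
\mathbb P\big(I_j(t-1)\le q,\ \theta_j(x_t)>\theta\big)\le\sqrt2\,e^{-q/2}.
$$

*Proof.* Let $\mathbb P_j$ be the law under which the frame has the same distribution, but the replies are $\nabla f^{(j)}(x_i)+\sigma_0Z_i$.

Under $\mathbb P_j$, condition on $x_t$ and $(v_i)_{i\ne j}$. Then $v_j$ is uniform on the unit sphere of a space of dimension $d'=d-r+1\ge d/2$. A cap $\{v:\langle v,w\rangle>\theta\}$ with $\|w\|\le1$ has measure at most $e^{-d'\theta^2/2}$ (Ball, 1997, Lemma 2.2). So $\mathbb P_j(\theta_j(x_t)>\theta)\le2e^{-2q}$.

Write $I=I_j(t-1)$ and $X=\sum_{i<t}\langle\Delta_{j,i},Z_i\rangle$. Consider the frame, the algorithm's random seed and the first $t-1$ replies. Their likelihood ratio is $d\mathbb P/d\mathbb P_j=e^{X-I/2}$, and $\mathbb E_je^{2X-2I}=1$.

On the event $\{I\le q\}$, the ratio is at most $e^{q/2}e^{X-I}$. By Cauchy–Schwarz, the probability in the lemma is at most $e^{q/2}(2e^{-2q})^{1/2}$. ∎

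**Directions are learned one at a time.** Set
$$
q_0=\frac{d\tau^2}8=\frac d{12800\,r^3},\qquad q_1=\frac{d\bar\theta^2}8=r^2q_0,\qquad B=\Big\lfloor\frac{\sigma_0^2q_1}{18\gamma^2}\Big\rfloor=\Big\lfloor\frac{d\sigma_0^2}{230400}\Big\rfloor .
$$
Suppose the algorithm makes at most $rB$ queries. Pad these to exactly $rB$, and regard the output as query $rB+1$.

Call query $t$ *lucky* if, for some $j$ and some $\theta\in\{\tau,\bar\theta\}$, we have $I_j(t-1)\le d\theta^2/8$ and $\theta_j(x_t)>\theta$. By Lemma A.4, each query is lucky with probability at most $3re^{-q_0/2}$.

Let $\mathcal G$ be the event that the output is not lucky and at most $\sigma_0^2q_0/128$ of the other queries are lucky. By Markov's inequality,
$$
\mathbb P(\mathcal G^c)\le3re^{-q_0/2}\Big(1+\frac{128\,rB}{\sigma_0^2q_0}\Big)\le27r^5e^{-q_0/2}\le\frac14 .
$$
The last step holds when $d\ge C_0r^3\log(2r)$ and $C_0$ is large enough.

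On $\mathcal G$, Lemma A.3(a) shows that the lucky queries contribute at most $q_0/2$ in total to each $I_j$. We claim that on $\mathcal G$,
$$
I_j(jB)\le q_1\qquad\text{for }j=1,\dots,r .
$$
We argue by induction on $j$, with two phases.

1. Let $t\le(j-1)B$, a range that is empty for $j=1$. By the induction hypothesis, $I_{j-1}(t-1)\le q_1$. As long as $I_j(t-1)\le q_0$, a query that is not lucky has $\theta_j\le\tau$ and $\theta_{j-1}\le\bar\theta$. By Lemma A.3(b), it adds nothing to $I_j$. So only lucky queries contribute, and $I_j$ stays at most $q_0/2$.

2. Let $(j-1)B<t\le jB$. As long as $I_j(t-1)\le q_1$, a query that is not lucky has $\theta_j\le\bar\theta$. By Lemma A.3(a), it adds at most $9\gamma^2/\sigma_0^2$. Together these queries add at most $q_1/2$. So $I_j$ stays at most $q_0/2+q_1/2\le q_1$.

This proves the claim. In particular $I_r(rB)\le q_1$. The output is not lucky on $\mathcal G$, so it has $\theta_r\le\bar\theta$.

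By Lemma A.3(c), the expected excess loss is at least $\frac34\cdot\frac12>\frac14$. This is an average over frames, so the same bound holds for some fixed frame.

**Rescaling.** Take $x_{\rm init}=0$ and define
$$
\tilde f(x)=4\varepsilon f\big(x\sqrt{8\lambda/\varepsilon}\big).
$$
By Lemma A.2, $\tilde f$ is $320\lambda$-smooth and $(\lambda/r^2)$-strongly convex, and its initial gap is at most $8\varepsilon$. Its $\varepsilon$-optimal points satisfy $\operatorname{dist}(x-x^\star,V)^2\le16\varepsilon/(8\lambda)=2\varepsilon/\lambda$. Thus A1 and A4 hold.

Gaussian noise of level $\sigma$ for $\tilde f$ corresponds to $\sigma_0^2=\sigma^2/(128\lambda\varepsilon)$ for $f$. Since $d\sigma^2\ge C_0\lambda\varepsilon$, we have $B\ge c\,d\sigma^2/(\lambda\varepsilon)$ for an absolute constant $c>0$.

For part (ii), give every user the loss $\tilde f$, so that A2 holds with $\delta=0$. A run of $T$ rounds makes $(N+1)T$ queries. Guarantee (2) therefore requires $(N+1)T>rB$.

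For part (iii), give $\tilde f$ to one target and $\frac\lambda2\|x\|^2$ to every other user. Then A1–A4 hold with $\delta=320\lambda$. The other users' replies can be simulated without knowing the frame, so (2) requires $T>rB$. ∎
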